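# A Lindström Theorem for Axiomatizable Logics with Covariant-Contravariant Refinement Quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariant-contravariant refinement (CC-refinement) quantifiers can be eliminated over the basic modal logic $\mathbf K$ and over the modal $\mu$-calculus $\mathbf K^\mu$. This paper shows that these two cases are the only axiomatizable ones, in the following sense. Consider a bisimulation-invariant logic, over an infinite supply of actions, that is effectively closed under the Boolean connectives, the modalities, the CC-refinement quantifiers, and substitution of formulas for letters and of definable programs for actions. If its valid formulas are recursively enumerable, then it has exactly the expressive power of $\mathbf K$ or of $\mathbf K^\mu$. No finite model property is assumed. The same argument shows that monadic second-order logic on the infinite binary tree becomes undecidable when it is extended by any non-regular tree language with neutral letters. The corresponding statement was known for $\omega$-words.

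## 1 Introduction

A refinement quantifier expresses that a specification has an implementation with a given property. Bozzelli, van Ditmarsch, French, Hales and Pinchinat [7] added such quantifiers to modal logic and to the $\mu$-calculus. The CC-refinements of Fábregas, de Frutos Escrig and Palomino [11] are more general: an implementation may add transitions for covariant actions and drop transitions for contravariant ones. The corresponding quantifiers $\exists_{(A_1,A_2)}$ were studied over $\mathbf K$ in [19] and over $\mathbf K^\mu$ by Xing [18]. In both cases, completeness and decidability are obtained by eliminating the quantifiers.

It is natural to ask over which other logics this programme can succeed. Below $\mathbf K^\mu$ there are many candidates, and above it there are decidable logics with non-regular programs [14]. A related question is whether the $\mu$-calculus has a characterization in the style of Lindström [13]. Van Benthem, ten Cate and Väänänen [1] ask for one based on the finite model property. Ours follows Lindström's second theorem, whose hypothesis is axiomatizability.

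In this paper a *logic* is a collection of bisimulation-invariant properties that is closed under the Boolean connectives, the modalities and substitution (Definition 2.2). Actions come from an infinite supply, and each property involves finitely many. We prove three results.

1. Every logic other than $\mathbf K$ that is closed under CC-refinement quantifiers contains $\mathbf K^\mu$ (Theorem 3.18).
2. Every effective logic that properly contains $\mathbf K^\mu$ and is closed under bisimulation quantifiers is undecidable (Theorem 3.17). Together with the first result, this gives the main theorem: **an effective logic that is closed under CC-refinement quantifiers and has recursively enumerable validities is $\mathbf K$ or $\mathbf K^\mu$** (Theorem 3.19).
3. Monadic second-order logic (MSO) on the binary tree, extended by a non-regular tree language with neutral letters, is undecidable (Theorem 3.20). In this sense Rabin's theorem [16] is maximal.

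The closest earlier results concern words. Zetzsche, Kuske and Lohrey [20] obtain undecidability from an arbitrary non-regular language of finite words, by using its Nerode classes as names. Bojańczyk, Kelmendi, Stefański and Zetzsche [3] prove the analogue of our third result for $\omega$-words. Their proof rests on the characterization of $\omega$-regular languages by finite congruences. For infinite trees the natural form of that characterization is false [4], and undecidability has been established for particular extensions, such as the probabilistic path quantifier [2]. Colcombet, Doumane and Kuperberg [8] have shown that finite algebras do characterize regularity on *regular* trees. This cannot settle our question, because a non-regular language may contain no regular tree at all.

Our proof isolates two conditions, finite index and compactness, on nondeterministic systems. If a property and its negation satisfy both, then the property is $\mu$-definable on all models. This part adapts from [8] the idea of splitting a branching node into unary pieces by means of a maximal context. Compactness is what allows us to go beyond regular trees. If either condition fails, we interpret reduced powers of arbitrary finite structures. This part uses the naming idea of [20] and a variant of the vector sequences of Bojańczyk, Parys and Toruńczyk [5].

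Section 2 defines the logics under consideration. Section 3 proves the three results, and Section 4 comments on the hypotheses.

## 2 CC-refinement logics

Fix countably infinite sets $Atom$ of letters and $Act$ of actions. A model $M=\langle S^M,R^M,V^M\rangle$ has a binary relation for each action and a subset for each letter. A *signature* is a pair $(P,B)$ of finite sets of letters and actions. A *property over $(P,B)$* is a class of pointed models that is closed under bisimilarity with respect to the symbols of $P$ and $B$. We use formula notation for properties, and we identify $\mathbf K$ and $\mathbf K^\mu$ with the collections of properties that they define.

**Definition 2.1 (CC-refinement [11, 18]).** Let $A_1,A_2\subseteq Act$ be finite, nonempty and disjoint. A relation $\mathcal Z$ between $M$ and $N$ is an *$(A_1,A_2)$-refinement* if, whenever $u\mathcal Zv$:

- **(atoms)** $u$ and $v$ satisfy the same letters;
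- **(forth)** for $a\notin A_2$, each $a$-successor of $u$ is related to some $a$-successor of $v$;
- **(back)** for $a\notin A_1$, each $a$-successor of $v$ is related to some $a$-successor of $u$.

We put $M,u\models\exists_{(A_1,A_2)}\varphi$ if such a relation links $(M,u)$ to some $(N,v)\models\varphi$.

A *program* is a regular expression over actions and tests $\psi?$, interpreted as in PDL. The empty program $\emptyset$ is allowed. A program is *progressive* if each of its words contains an action. The property $\varphi[\bar\psi/\bar p,\bar\pi/\bar a]$ holds at $(M,u)$ if $\varphi$ holds there after each letter $p$ is reinterpreted as the truth set of $\psi_p$ and each action $a$ as the relation of $\pi_a$.

**Definition 2.2 (Logic).** A *logic* is a collection $\mathcal L$ of properties that contains the letters and is closed under $\neg$, $\wedge$, every $\Diamond_a$, and substitution. The last requirement means that $\varphi[\bar\psi/\bar p,\bar\pi/\bar a]\in\mathcal L$ whenever

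- $\varphi$ and each $\psi_p$ belong to $\mathcal L$, and
- each $\pi_a$ is a progressive program with tests in $\mathcal L$ such that $\langle\pi_a\rangle r\in\mathcal L$ for a fresh letter $r$.

A logic is *effective* if its members are denoted by a decidable set of formulas on which these operations are computable. When we assume that an effective logic is closed under certain quantifiers, we require these to be computable too.

Thus an action need only be replaceable by programs whose modality the logic already has. Both $\mathbf K$ and $\mathbf K^\mu$ are effective and decidable logics. We write $\nabla_b\Gamma$ for $\Box_b\bigvee\Gamma\wedge\bigwedge_{\gamma\in\Gamma}\Diamond_b\gamma$.

**Proposition 2.3 ([18, 19]).** *$\mathbf K$ and $\mathbf K^\mu$ are effectively closed under CC-refinement quantifiers.*

We include a semantic proof. The schema $\mathbf{CCR}^\nu$ of [18] is verified there for disjunctive formulas but printed for all formulas, and it fails for $\beta=\Diamond_{a_2}q\wedge\Box_{a_2}\Box_{a_2}\bot$ on a single $a_2$-loop.

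*Proof.* By [12], $\mathbf K^\mu$-formulas are effectively equivalent to $\mu$-automata. These are parity automata whose transitions are disjunctions of clauses $\alpha\wedge\bigwedge_{b\in B}\nabla_b\Gamma_b$, with $\alpha$ propositional and $\Gamma_b$ a set of states. We may assume $A_1\cup A_2\subseteq B$. Delete the states that accept no model, together with the clauses that mention them. Then replace $\nabla_b\Gamma_b$ by $\Box_b\bigvee\Gamma_b$ for $b\in A_1$, and by $\bigwedge_{q\in\Gamma_b}\Diamond_bq$ for $b\in A_2$.

An accepting run on a refinement of $M$ pulls back to a winning strategy of the new automaton on $M$. Conversely, unravel such a strategy into a tree. At each node attach, for $b\in A_1$ and $q\in\Gamma_b$, a $b$-successor accepted from $q$, and copy from $M$ the successors for actions outside $B$. The result refines $M$ and is accepted. For $\mathbf K$, apply the same construction to the disjunctive normal form. ∎

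The *bisimulation quantifier* [9] is defined by: $M,u\models\tilde\exists p\,\varphi$ if $\varphi$ holds in some pointed model bisimilar to $(M,u)$ for all symbols except $p$. Its dual is $\tilde\forall p$.

A *cover* of a tree model $T$ is a tree model with a root-preserving map onto $T$ that is a bisimulation, apart from the letters being quantified. By unravelling the pairs of a bisimulation, a witness for $\tilde\exists p\,\varphi$ can be taken to be a cover of the unravelling of $M$. It is also enough to find a witness bisimilar for the symbols of $\varphi$ other than $p$: the edges of the remaining actions can lead from the pairs into a copy of $M$.

**Lemma 2.4.** *A logic closed under CC-refinement quantifiers is closed under bisimulation quantifiers, effectively so if it is effective.*

*Proof.* Take actions $a,c$ outside the signature of $\varphi$. Then
$$\tilde\exists p\,\varphi\;\equiv\;\big(\exists_{(a,c)}\,\varphi[\Diamond_a\top/p]\big)[\emptyset/a,\emptyset/c].$$
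Given a refinement witnessing the right side, reset $p$ to $\Diamond_a\top$. Given a cover witnessing the left side, erase its $a$- and $c$-edges, put an $a$-loop on each $p$-node, and restore the original value of $p$. ∎

## 3 Characterization

### 3.1 Technical preliminary

In this subsection and the next, $\varphi$ is a fixed property over $(P,B)$ and models use only these symbols. A model is *serial* if every state has a successor.

**Definition 3.1 (System).** A *system* is a rooted directed graph, of any cardinality, with three sorts of nodes.

- A *proper node* is labelled by a subset of $P$, and its outgoing edges are labelled in $B$.
- A *choice node* has unlabelled outgoing edges, possibly none.
- An *exit* is labelled by a variable and has no outgoing edges.

Only finitely many variables occur. The system is *closed* if there are none, and *unary* if no variable other than $y$ occurs.

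To *wire* an exit to a node is to turn it into a choice node with a single edge to that node. The system $t(s_1,\dots,s_n)$ wires the exits $x_i$ of $t$ to the root of $s_i$. The system $\nu x.t$ wires the exits $x$ to the root of $t$. The system $\bigoplus_it_i$ has a new choice root with an edge to the root of each $t_i$. For unary $s$ we write $st$ for $s(t)$ and $s^\omega$ for $\nu y.s$. The single exit $y$ is denoted by $1$.

**Definition 3.2 (Good system).** For a node $n$, let $n{\downarrow}$ be the set of non-choice nodes reachable from $n$ by zero or more unlabelled edges. For a relation $Z$ between the non-choice nodes of two systems, write $n\hat Zn'$ if each member of $n{\downarrow}$ is related to some member of $n'{\downarrow}$. We call $Z$ a *simulation* if $mZm'$ implies that $m$ and $m'$ have the same sort and label, and that for each $b\in B$:

- each $b$-successor $n$ of $m$ satisfies $n\hat Zn'$ for some $b$-successor $n'$ of $m'$;
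- each $b$-successor $n'$ of $m'$ satisfies $n\hat Zn'$ for some $b$-successor $n$ of $m$.

Write $t\le t'$ if the roots are related by $\hat Z$ for some simulation $Z$, and $t\simeq t'$ if $t\le t'\le t$.

A pointed model is a closed system without choice nodes. The *instances* of a closed system $t$ are the pointed models $M\le t$. The system $t$ is *good* if all its instances satisfy $\varphi$.

The following facts are immediate. The relation $\le$ is a preorder respected by the three operations, and $\bigoplus$ gives least upper bounds. Duplicating nodes, unfolding, and inserting choice nodes preserve $\simeq$. Goodness is inherited downwards along $\le$. A closed system with a choice root is good iff it is good when re-rooted at each successor of the root.

**Definition 3.3 (Context preorder).** For systems $t,t'$ with variables among $x_1,\dots,x_n$, put $t\sqsubseteq t'$ if, for all unary $C,d_1,\dots,d_n$,
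$$C\,(t'(\bar d))^\omega\text{ is good}\quad\Longrightarrow\quad C\,(t(\bar d))^\omega\text{ is good}.$$
We call $t$ and $t'$ *equivalent* if $t\sqsubseteq t'\sqsubseteq t$.

A *frame* is a closed system with a distinguished choice node $in$ that has no outgoing edge, and with distinguished nodes $m_1,\dots,m_n$. *Filling* it with $t$ adds an edge from $in$ to the root of $t$ and wires each $x_i$ to $m_i$.

**Lemma 3.4.** *For every frame there are unary $C,d_1,\dots,d_n$ such that, for all $t$, the filled frame is $\simeq C(t(\bar d))^\omega$. When re-rooted at $in$, it is $\simeq(t(\bar d))^\omega$. Consequently $\sqsubseteq$ contains $\le$ and is respected by substitution, $\nu$ and finite sums.*

*Proof.* Turn $in$ into an exit $y$. Let $C$ be the resulting system, and let $d_i$ be the same graph rooted at $m_i$. Then $C(t(\bar d))^\omega$ arises from the filled frame by duplicating nodes and inserting choice nodes. For the last claim, observe that an argument of an operation, placed in a context, fills a frame. ∎

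**Definition 3.5.** We consider two conditions on $\varphi$.

- **(Fin)** There are finitely many unary systems up to equivalence.
- **(Cmp)** Let $C$ and $V_i$ $(i\in I)$ be unary. If $C(\bigoplus_{i\in F}V_i)^\omega$ is good for every finite $F\subseteq I$, then $C(\bigoplus_{i\in I}V_i)^\omega$ is good.

**Lemma 3.6.** *Assume (Fin) and (Cmp).*

1. *Over each finite set of variables there are finitely many systems up to equivalence.*
2. *If $t_i\sqsubseteq t$ for all $i\in I$, then $\bigoplus_{i\in I}t_i\sqsubseteq t$.*

*Proof.* (1) For fixed $t$, goodness of $C(t(\bar d))^\omega$ depends only on the classes of $C$ and the $d_i$.

(2) For finite $F$ we have $\bigoplus_Ft_i\sqsubseteq\bigoplus_Ft\le t$. Given a context in which $t$ is good, apply (Cmp) to $V_i=t_i(\bar d)$. ∎

### 3.2 Definability

Assume (Fin) and (Cmp), and fix a finite set $\mathcal C$ of representatives of the unary systems. We construct an automaton whose transitions are maximal good contexts.

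Consider a triple $\rho=(C_\rho,p_\rho,\Gamma_\rho)$ with $C_\rho\in\mathcal C$, $p_\rho\subseteq P$ and $\emptyset\ne\Gamma_\rho\subseteq B\times\mathcal C$. The members $\gamma=(b_\gamma,c_\gamma)$ of $\Gamma_\rho$ are its *directions*. Let $\nabla_\rho(t_\gamma)_\gamma$ have a proper root labelled $p_\rho$, with a $b_\gamma$-edge to $t_\gamma$ for each direction $\gamma$. Let $\nabla_\rho[\gamma:=t]$ be $\nabla_\rho(c_{\gamma'})_{\gamma'}$ with $t$ in place of $c_\gamma$. Put
$$\Omega_\rho=\big(\nabla_\rho(c_\gamma)_\gamma\big)^\omega,\qquad u_{\rho,\gamma}=\nu y.\,\nabla_\rho[\gamma:=c_\gamma\oplus x],$$
and regard $u_{\rho,\gamma}$ as unary by renaming $x$ to $y$. For unary $d$ we have
$$\Omega_\rho\;\le\;\big(\nabla_\rho[\gamma:=c_\gamma\oplus d]\big)^\omega\;\simeq\;(u_{\rho,\gamma}\,d)^\omega,\tag{1}$$
$$\Big(\bigoplus_{\gamma}u_{\rho,\gamma}\,c_\gamma\Big)^\omega\;\le\;\Omega_\rho.\tag{2}$$
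In (1), both variables end up wired to the same root. In (2), the simulation maps each copy of a node to its original.

**Definition 3.7 (Rule).** The triple $\rho$ is a *rule* if $C_\rho\Omega_\rho$ is good and, for each direction $\gamma$ and each unary $d$,
$$C_\rho(u_{\rho,\gamma}\,d)^\omega\text{ is good}\quad\Longrightarrow\quad d\sqsubseteq c_\gamma.\tag{3}$$

Let $\Delta$ be the finite alphabet of pairs $(\rho,\gamma)$, where $\rho$ is a rule and $\gamma$ is one of its directions. For $v\in\Delta^*$, let $u_v$ be the product of the corresponding systems. For an ultimately periodic word $w=vz^\omega$, put $u_w=u_v(u_z)^\omega$. Up to $\simeq$, this does not depend on the presentation of $w$. Call $w$ *safe* if $u_w$ is good and $C_\rho u_{w'}$ is good for every suffix $w'$ of $w$, where $\rho$ is the first rule of $w'$.

**Lemma 3.8.** *There is an $\omega$-regular $W\subseteq\Delta^\omega$ whose ultimately periodic members are exactly the safe words.*

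*Proof.* For $s\in\mathcal C$, the set $L_s=\{v:u_v\text{ is equivalent to }s\}$ is regular by (Fin). For unary $C$, let $W_C$ be the union of the languages $L_sL_e^\omega$ such that $Cse^\omega$ is good.

If $w$ is ultimately periodic and $Cu_w$ is good, then clearly $w\in W_C$. Conversely, let an ultimately periodic $w$ lie in one of these languages $L_sL_e^\omega$. Two cut points of the factorization have the same suffix. So $w=vz^\omega$ with $v\in L_sL_e^k$ and $z\in L_e^l$ for some $l\geq1$. Since $Cse^k(e^l)^\omega\simeq Cse^\omega$, the system $Cu_w$ is good.

Let $W$ consist of the words in $W_1$ each of whose suffixes lies in $W_{C_\rho}$, for its first rule $\rho$. This language is MSO-definable, hence $\omega$-regular. ∎

A *run* on a tree model assigns a rule to each node and a direction to each edge, subject to the following conditions. A node with rule $\rho$ has label $p_\rho$. Each of its edges has a direction $\gamma\in\Gamma_\rho$ and the action $b_\gamma$, and each direction of $\rho$ is used. Every infinite path from the root spells a word of $W$.

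Let $\varphi^\circ$ hold in the pointed models that are bisimilar to a tree with a run. A deterministic parity automaton for $W$ turns this definition into a $\mu$-automaton, with one clause for each state and rule. Hence $\varphi^\circ\in\mathbf K^\mu$ by [12].

**Lemma 3.9.** *Every finite serial pointed model of $\varphi$ satisfies $\varphi^\circ$.*

*Proof.* View the model as a good system. Put a choice node $in_v$ in front of each state $v$, and add a new choice root with an edge to $in_{v_0}$, where $v_0$ is the initial state. We modify the states one at a time, keeping the system good.

Let $v$ be an unmodified state. It fills a frame as a system $\nabla(x_e)_e$, with one variable for each edge $e$ leaving $v$. By Lemma 3.4, the current system is $\simeq C(\nabla(\bar d))^\omega$. Let $C_\rho\in\mathcal C$ be equivalent to $C$. Consider the tuples $\bar c$ over $\mathcal C$ such that $d_e\sqsubseteq c_e$ for all $e$ and $C_\rho(\nabla(\bar c))^\omega$ is good. Choose one that is maximal for the componentwise order.

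Let $\gamma(e)$ be the pair consisting of the action of $e$ and $c_e$. Let $\Gamma_\rho$ be the set of these pairs, and let $p_\rho$ be the label of $v$. Then $\rho$ is a rule. Indeed, merging equal directions preserves $\simeq$, so $C_\rho\Omega_\rho$ is good. If the premise of (3) holds, then by (1) we may replace $c_e$ by $c_\gamma\oplus d$ for all $e$ with $\gamma(e)=\gamma$. Maximality gives $d\sqsubseteq c_\gamma$.

Now fill the frame with $\delta=\bigoplus_eu_{\rho,\gamma(e)}(x_e)$ instead of $\nabla(x_e)_e$. By (2),
$$(\delta(\bar d))^\omega\sqsubseteq(\delta(\bar c))^\omega\le\Omega_\rho.$$
So both $C(\delta(\bar d))^\omega$ and $C_\rho(\delta(\bar d))^\omega$ are good. The first fact says that the new system is good. By the second, it stays good if we add an edge from the root to a copy of $C_\rho$ whose exits are wired to $in_v$. We add this copy.

At the end, every state has a rule and every edge has a direction. Let $w$ be the word of an ultimately periodic path from $v_0$. Then $u_w$ is $\le$ the final system, and so is $C_\rho u_{w'}$ for each suffix $w'$ with first rule $\rho$. Hence $w$ is safe. The paths whose word is outside $W$ form an $\omega$-regular set with no ultimately periodic member, so there are none. Thus the unravelling has a run. ∎

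A *plan* is a finite rooted graph whose vertices are exits or carry rules. Each edge leaving a vertex with rule $\rho$ carries a direction of $\rho$. A direction may occur on any number of edges, including none. We read a plan as a system: a vertex with rule $\rho$ stands for $\nabla_\rho(t_\gamma)_\gamma$, where $t_\gamma$ is the choice among its $\gamma$-successors.

**Lemma 3.10.** *A closed plan is good if all its infinite paths from the root spell words of $W$.*

*Proof.* A vertex with an unused direction cannot be related to a state of an instance. Repeatedly delete such vertices, which does not change the instances. If the root is deleted, there are no instances and we are done. Otherwise delete the unreachable vertices as well.

As before, put a choice node $in_v$ in front of each vertex $v$. Add a choice root with an edge to the old root. For each vertex $v$ with rule $\rho$, add also an edge from the new root to a copy of $C_\rho$ wired to $in_v$.

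Let $X$ be a set of vertices, and let $f$ select an outgoing edge at each vertex outside $X$. Obtain $S(X,f)$ by replacing each $v\notin X$ by $u_{\rho,\gamma}$, wired to the target of $f(v)$, where $\rho$ is the rule of $v$ and $\gamma$ is the direction of $f(v)$. We show by induction on $|X|$ that every $S(X,f)$ is good. Taking $X$ to be the set of all vertices then proves the lemma.

Let $X=\emptyset$. Following $f$ from any vertex spells a suffix of an ultimately periodic word of $W$, and from the old root it spells the whole of such a word. These words are safe, so every choice at the new root is good.

Let $v\in X$ have rule $\rho$. Let $C$ and $(d_e)_e$ describe the frame around $v$, with one variable for each outgoing edge. For such an edge $e$, with direction $\gamma$, the induction hypothesis applies to $X\setminus\{v\}$ with $f(v)=e$. It shows that both $C(u_{\rho,\gamma}d_e)^\omega$ and $C_\rho(u_{\rho,\gamma}d_e)^\omega$ are good. By (3), $d_e\sqsubseteq c_\gamma$. As this holds for every $e$, we get $S(X,f)\sqsubseteq C\Omega_\rho$. Finally, by (1), $C\Omega_\rho\le C(u_{\rho,\gamma}d_e)^\omega$ for any edge $e$, so $C\Omega_\rho$ is good. ∎

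The next lemma passes from finite plans to arbitrary trees. It is here that infinite sums are needed.

**Lemma 3.11.** *Every tree $T$ with a run satisfies $\varphi$.*

*Proof.* Fix a deterministic parity automaton for $W$, accepting when the largest priority seen infinitely often is even. Let $Q$ be the set of pairs consisting of an automaton state and a rule. A pair has the priority of its state. Write $q\xrightarrow{\gamma}q'$ if $\gamma$ is a direction of the rule $\rho$ of $q$, and the letter $(\rho,\gamma)$ takes the state of $q$ to the state of $q'$. The run colours the nodes of $T$ by $Q$.

For $X\subseteq Q$ and a node $n$, let $T_n^X$ be the subtree at $n$, cut at the first nodes whose colour is outside $X$. Such a node, of colour $q$, becomes an exit $x_q$. An *$X$-plan* is a plan coloured by $Q$ in which

- vertices with colours in $X$ carry the rules of their colours, and any other vertex, of colour $q$, is an exit $x_q$;
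- edges respect the relations $\xrightarrow{\gamma}$;
- the largest priority on each closed walk is even.

**Claim.** For all $X$ and $q$ there is an $X$-plan $F(X,q)$, with root of colour $q$, such that $T_n^X\sqsubseteq F(X,q)$ for every node $n$ of colour $q$.

We use induction on $|X|$. For $X=\emptyset$, take the exit $x_q$. Otherwise let $m\in X$ have the largest priority in $X$, and put $Y=X\setminus\{m\}$. Let $H$ be the plan with a root of colour $m$ and, for each $m\xrightarrow{\gamma}q$, a $\gamma$-edge to a copy of $F(Y,q)$.

For a node $n$ of colour $m$, let $P_n$ consist of $n$ with the systems $T_{n'}^Y$ attached at its children $n'$. Grouping the children by direction and using Lemma 3.6(2) gives $P_n\sqsubseteq H$. We now find an $X$-plan $G$ such that $T_n^X\sqsubseteq G$ for all such $n$.

*The priority of $m$ is even.* Let $G=\nu x_m.H$. Every new closed walk passes through $m$, so $G$ is an $X$-plan. With $n'$ ranging over all nodes of colour $m$, Lemma 3.6(2) gives
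$$T_n^X\le\nu x_m.\bigoplus_{n'}P_{n'}\sqsubseteq G.$$

*The priority of $m$ is odd.* Let $G_0$ be a single vertex of colour $m$ without edges, and let $G_{k+1}=H[G_k/x_m]$. These are $X$-plans, and $G_0\le G_1\le\cdots$. By Lemma 3.6(1), some $G=G_k$ satisfies $H[G/x_m]\sqsubseteq G$.

For nodes of colour $m$, write $n'\prec n$ if $n'$ is an exit $x_m$ of $P_n$. This relation is well founded. An infinite descending chain would give a path of $T$ that eventually stays in $X$ and visits $m$ infinitely often, contrary to acceptance. By well-founded induction and Lemma 3.6(2),
$$T_n^X\le P_n\Big[\bigoplus_{n'\prec n}T_{n'}^X\Big/x_m\Big]\sqsubseteq H[G/x_m]\sqsubseteq G.$$

In either case put $F(X,q)=F(Y,q)[G/x_m]$. For $n$ of colour $q$, and with $n'$ ranging over the nodes of colour $m$, we have $T_n^X\le T_n^Y[\bigoplus_{n'}T_{n'}^X/x_m]\sqsubseteq F(X,q)$. This proves the claim.

For $X=Q$ we obtain a closed plan $F$ with $T\sqsubseteq F$, all of whose infinite paths from the root are accepted. By Lemma 3.10, $F$ is good. So $T$ is good, and therefore satisfies $\varphi$. ∎

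**Theorem 3.12 (Definability).**

1. *If $\varphi$ satisfies (Fin) and (Cmp), then some $\varphi^\circ\in\mathbf K^\mu$ implies $\varphi$ and holds in every finite serial model of $\varphi$.*
2. *Suppose that $B$ contains an action $o$ on which $\varphi$ does not depend. If both $\varphi$ and $\neg\varphi$ satisfy (Fin) and (Cmp), then $\varphi\in\mathbf K^\mu$.*

*Proof.* Part (1) combines Lemmas 3.9 and 3.11. For (2), the formula $\varphi^\circ\vee(\neg\varphi)^\circ$ holds in all finite serial models. By the finite model property of $\mathbf K^\mu$ [10], it holds in all serial models. So $\varphi$ and $\varphi^\circ$ agree on serial models. Interpreting $o$ as the identity relation makes any model serial. Hence $\varphi$ is defined by $\varphi^\circ$ with each $\Diamond_o\chi$ replaced by $\chi$. ∎

### 3.3 Undecidability

In this subsection $\mathcal L\supseteq\mathbf K^\mu$ is an effective logic closed under bisimulation quantifiers. All programs with tests in $\mathcal L$ may then be used in modalities, and the progressive ones may be substituted for actions. Let $\varphi\in\mathcal L$, over $(P,B)$, violate (Fin) or (Cmp).

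We code a closed system as a model, using a new letter $\mathsf{prop}$ for its proper nodes and a new action $\varepsilon$ for its unlabelled edges.

**Lemma 3.13.** *Some $\mathsf{Good}\in\mathcal L$ holds at the root of a coded system iff that system is good.*

*Proof.* Let $q$ be fresh, and let $\pi_b=b;\varepsilon^*;(\mathsf{prop}\wedge q)?$. Put
$$\mathsf{Legal}=\Big[\big(\textstyle\bigcup_b\pi_b\big)^*\Big]\bigwedge_b[b]\langle\varepsilon^*\rangle(\mathsf{prop}\wedge q),$$
$$\mathsf{Good}=[\varepsilon^*;\mathsf{prop}?]\ \tilde\forall q\,\big(\mathsf{Legal}\to\varphi[\pi_b/b]_{b\in B}\big).$$
In a cover satisfying $\mathsf{Legal}$, the model read through the $\pi_b$ is an instance, with the covering map as simulation. So good systems satisfy $\mathsf{Good}$.

Conversely, let $M$ be an instance, with simulation $Z$. Take the pairs $(a,m)\in Z$ as the nodes marked $q$. Consider edges $a\xrightarrow{b}a'$ and $m\xrightarrow{b}n$, and a node $m'\in n{\downarrow}$ with $a'Zm'$. For each such configuration, join $(a,m)$ to $(a',m')$ by a fresh copy of a path from $m$ through $n$ to $m'$. Give the inner nodes of these paths all their original $\varepsilon$-successors as well, in an unmarked copy of the system.

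The two simulation clauses show that this model is bisimilar to the system apart from $q$. It satisfies $\mathsf{Legal}$, and read through the $\pi_b$ it is bisimilar to $M$. So $\mathsf{Good}$ forces $M\models\varphi$. ∎

**The intended models.** Let $\mathfrak A$ be a finite structure with universe $\{0,\dots,N\}$, $N\geq1$, and with binary relations that include $=$ and $\neq$. Its elements are called *names*. We choose a set $I$ of *kinds*, unary systems $U_{i,k}$ for names $i$ and kinds $k$, and finitely many *tests* $(C_j,D_j)$, which are pairs of unary systems.

*Case 1: (Fin) fails.* There is a single kind. The systems $U_0,\dots,U_N$ are pairwise inequivalent. The tests are chosen so that, for all $i\ne i'$, there is $j$ for which exactly one of $C_j(U_iD_j)^\omega$ and $C_j(U_{i'}D_j)^\omega$ is good.

*Case 2: (Fin) holds and (Cmp) fails.* In a counterexample to (Cmp), take a subfamily $(V'_\beta)_{\beta<\kappa}$ of least cardinality for which the conclusion fails. Then $\kappa$ is an infinite cardinal. Put $V_\alpha=\bigoplus_{\beta<\alpha}V'_\beta$. The system $CV_\alpha^\omega$ is good for $\alpha<\kappa$, and is not good for $\alpha=\kappa$. Let $I=\kappa^{N+1}$ and $U_{i,k}=V_{k_i}$. The only test is $(C,1)$.

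The model $\mathfrak M(\mathfrak A)$ has a *hub* for each kind $k$, marked by a letter $\mathsf{hub}$. One of the hubs is the root. The hub of kind $k$ has

- a $\mathsf{name}$-edge to a state $(k,i)$ for each name $i$; this state has a $\mathsf{body}$-edge to a coded copy of $U_{i,k}$;
- a $\mathsf{test}$-edge to a state for each test $j$; this state has a $\mathsf{pre}$-edge to a copy of $C_j$ and a $\mathsf{post}$-edge to a copy of $D_j$.

Each relation $R$ of $\mathfrak A$ is also an action, leading from $(k,i)$ to $(k,i')$ when $R(i,i')$ holds. The exits of the $C_j$ and $D_j$ are marked $\mathsf{ex}_1$, and those of the $U_{i,k}$ are marked $\mathsf{ex}_2$. Finally, every state has a $\mathsf{go}$-edge to every hub.

These symbols form the *base signature*. Further letters are called *markers*. Let $\mathsf{any}$ be the union of the base actions, and write $\mathsf{EF}=\langle\mathsf{any}^*\rangle$ and $\mathsf{AG}=[\mathsf{any}^*]$.

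A *scene* is a tree covering the unravelling of $\mathfrak M(\mathfrak A)$, with an arbitrary valuation of the markers. Its nodes inherit kinds, names and tests. A cover of a scene is again a scene.

The *cone* of a node consists of the node and its descendants. A set is *dense* in a cone if it meets every subcone, and *nowhere dense* if it is dense in no cone. The hubs of each kind are dense in every cone. A function into $\kappa$ is *locally bounded* on a set $Y$ if every cone has a subcone in which the function is bounded, below $\kappa$, on $Y$.

A *selector* is a program $\mathsf{name};x?$ or $\mathsf{name};x?;R;z?$, where $x,z$ are markers, possibly followed by further marker tests. For a hub $h$, let $s(h)$ be the set of names that the selector $s$ reaches from $h$. We identify a marker $J$ with the set of hubs that it marks. Given $s$, $J$ and a marker $w$ for tests, define
$$\begin{aligned}
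\mathsf{jump}&=\mathsf{any}^*;(\mathsf{hub}\wedge J)?\\
\mathsf{start}&=\mathsf{jump};\mathsf{test};w?;\mathsf{pre}\\
\mathsf{step}&=\varepsilon\ \cup\ (\mathsf{ex}_1?;\mathsf{jump};s;\mathsf{body})\ \cup\ (\mathsf{ex}_2?;\mathsf{jump};\mathsf{test};w?;\mathsf{post})\\
G(s,w,J)&=\mathsf{EF}\big(\mathsf{AG}\,\mathsf{EF}(\mathsf{hub}\wedge J)\ \wedge\ [\mathsf{start}]\,\mathsf{Good}[\mathsf{step}/\varepsilon]\big).
\end{aligned}$$
For a node $v$, let $S_v$ be the system whose root chooses a $\mathsf{start}$-successor of $v$ and whose other unlabelled edges are given by $\mathsf{step}$. Then $G(s,w,J)$ says that, for some $v$, the set $J$ is dense in the cone of $v$ and $S_v$ is good. Both conditions pass from $v$ to its descendants.

For functions $f,g$ from a set $J$ of hubs to names, we define a relation $f\sim_Jg$.

- In Case 1, it means that $\{h\in J:f(h)\neq g(h)\}$ is nowhere dense.
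- In Case 2, let $|f|(h)$ be coordinate $f(h)$ of the kind of $h$. The relation means that, for each $\alpha<\kappa$, the function $|g|$ is locally bounded on $\{h\in J:|f|(h)\le\alpha\}$, and likewise with $f$ and $g$ exchanged.

In both cases the relation is reflexive and passes to subsets of $J$. It holds on a finite union if it holds on each part, and it is preserved by pulling back to a cover.

**Lemma 3.14.** *Suppose $s(h)=\{f(h)\}$ and $s'(h)=\{g(h)\}$ for all $h\in J$. Then $f\sim_Jg$ iff the root satisfies $G(s,w,J')\leftrightarrow G(s',w,J')$ for all $J'\subseteq J$ and all $w$ that mark at least one test at each hub of $J'$.*

*Proof.* *Case 1.* Call $v$ *stable* if $J'$ is dense in its cone, and each name or test selected at some hub of $J'$ in the cone is selected densely there. Every cone in which $J'$ is dense contains a stable node: choose a subcone in which the finite set of selected names and tests is minimal. If $v$ is stable, with selected names $E$ and selected tests $E'$, then
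$$S_v\simeq\Big(\bigoplus_{j\in E'}C_j\Big)\Big(\big(\bigoplus_{i\in E}U_i\big)\big(\bigoplus_{j\in E'}D_j\big)\Big)^\omega.\tag{4}$$
Indeed, from any exit, $\mathsf{jump}$ reaches every selected option and no other.

If $f\sim_Jg$, a witness for either formula can be moved down to a stable node in whose cone $f$ and $g$ agree. By (4) it then witnesses both formulas. If $f\not\sim_Jg$, then for some $i\neq i'$ the set $J'=\{h\in J:f(h)=i,\ g(h)=i'\}$ is dense in some cone. Let $w$ mark everywhere just one test, which separates $U_i$ from $U_{i'}$. By (4), exactly one of the formulas holds.

*Case 2.* Suppose that $J'$ is dense in the cone of $v$. If $|f|\le\alpha<\kappa$ on $J'$ in this cone, then $S_v\le CV_\alpha^\omega$, so $S_v$ is good. If $|f|$ is unbounded on $J'$ in every subcone, then each $V'_\beta$ is available after each exit. Hence $CV_\kappa^\omega\le S_v$, and $S_v$ is not good. It follows that $G(s,w,J')$ holds iff there is a cone in which $J'$ is dense and $|f|$ is bounded on $J'$.

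The direction from left to right is now immediate. For the converse, fix $\alpha$ and a cone, and let $J'$ be the set of hubs of $J$ in that cone with $|f|\le\alpha$. If $J'$ is not dense in the cone, it misses a subcone. Otherwise $G(s,w,J')$ holds, hence so does $G(s',w,J')$, and $|g|$ is bounded on $J'$ in a subcone. The symmetric condition follows in the same way. ∎

A bisimulation quantifier may mark several names at one hub. To control this, we quantify over all sub-selections. Put $\mathsf{All}(\pi,J)=\mathsf{AG}(\mathsf{hub}\wedge J\to\langle\pi\rangle\top)$, and let $\mathsf{Eq}(s,s',J)$ be the conjunction of $\mathsf{All}(s,J)$, $\mathsf{All}(s',J)$ and
$$\begin{aligned}\tilde\forall J',w,z,z'\,\Big(&\mathsf{AG}(J'\to J)\wedge\mathsf{All}(\mathsf{test};w?,J')\wedge\mathsf{All}(s;z?,J')\wedge\mathsf{All}(s';z'?,J')\\&\to\big(G(s;z?,w,J')\leftrightarrow G(s';z'?,w,J')\big)\Big).\end{aligned}$$
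Bound markers are always chosen fresh. Lemma 3.14 yields two facts about any scene.

- **(E1)** If $s(h)=\{f(h)\}$ and $s'(h)=\{g(h)\}$ on $J$, and $f\sim_Jg$, then $\mathsf{Eq}(s,s',J)$ holds. In any cover, the sub-selections give the pullbacks of $f$ and $g$.
- **(E2)** If $\mathsf{Eq}(s,s',J)$ holds, then $s(h)$ and $s'(h)$ are nonempty on $J$, and $f\sim_Jg$ for all functions with $f(h)\in s(h)$ and $g(h)\in s'(h)$. To see this, let $z$ and $z'$ mark these names.

Call a set $J$ of hubs *thin* if $f\sim_Jg$ for some $f,g$ that differ at every hub of $J$. Call it *small* if its preimage in some cover is thin.

**Lemma 3.15.** *The small sets of a scene are closed under subsets and finite unions, and the set of all hubs is not small. A set is small iff its preimage in any given cover is small. Smallness of $J$ is expressed by*
$$\mathsf{Small}(J)=\tilde\exists x,z\ \mathsf{Eq}\big(\mathsf{name};x?,\ \ \mathsf{name};x?;{\neq};z?,\ \ J\big).$$

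*Proof.* Thin sets are closed under subsets, finite unions and preimages. Any two covers have a common cover, namely their fibre product. This gives the closure and invariance claims. The formula is correct by (E1) and (E2).

It remains to show that the set of all hubs of a scene is not thin. In Case 1, thin sets are nowhere dense. In Case 2, suppose that $f,g$ witness thinness. For $i<i'$ let $J_{ii'}=\{h:\{f(h),g(h)\}=\{i,i'\}\}$. These sets cover the hubs. Writing $k$ for the kind of a hub, the coordinate $k_{i'}$ is locally bounded on $J_{ii'}\cap\{k_i\le\alpha\}$ for every $\alpha$.

We choose ordinals $\alpha_0,\dots,\alpha_N$ and a decreasing sequence of cones. Given the earlier choices, take a subcone and $\alpha_{i'}<\kappa$ such that, in this subcone, $k_{i'}<\alpha_{i'}$ on $J_{ii'}\cap\{k_i\le\alpha_i\}$ for every $i<i'$. The last cone contains a hub of kind $(\alpha_0,\dots,\alpha_N)$. This hub lies in no $J_{ii'}$, a contradiction. ∎

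We say *almost all* hubs to mean all hubs outside a small set. For a marker $x$, write $x(h)$ for $(\mathsf{name};x?)(h)$. For a relation $R$ of $\mathfrak A$, define
$$R^*(x,x')=\tilde\exists J,z\,\Big(\mathsf{Small}(J)\wedge\mathsf{Eq}\big(\mathsf{name};x?;R;z?,\ \ \mathsf{name};x'?,\ \ \neg J\big)\Big).$$

**Lemma 3.16.** *A scene satisfies $R^*(x,x')$ iff, for almost all hubs $h$, the set $x'(h)$ is a singleton $\{i'\}$ and $R(i,i')$ holds for some $i\in x(h)$.*

*Proof.* If the condition holds, let $J$ mark the exceptional hubs. At the other hubs, let $z$ mark the $R$-successors named $i'$. Then apply (E1).

Conversely, pass to a cover with witnesses $J$ and $z$, and let $s,s'$ be the two selectors. By (E2), both are nonempty outside $J$. Let $Y$ be the set of hubs outside $J$ at which $s(h)\cup s'(h)$ has more than one element. On $Y$ we can choose different names from $s(h)$ and $s'(h)$, so $Y$ is thin by (E2). Outside $J\cup Y$ the condition holds. By Lemma 3.15, the exceptional set is small in the original scene too. ∎

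In particular, let $\mathsf{Dom}(x)$ be the formula $R^*(x,x)$ where $R$ is equality. It says that $x(h)$ is a singleton for almost all $h$. So the markers satisfying $\mathsf{Dom}$ behave like elements of a reduced power of $\mathfrak A$. We use the classical fact that reduced powers preserve Horn sentences, and check it directly for the sentences we need.

**Theorem 3.17 (Undecidability).** *Let $\mathcal L\supsetneq\mathbf K^\mu$ be an effective logic closed under bisimulation quantifiers. Then satisfiability in $\mathcal L$ is undecidable.*

*Proof.* Take a property in $\mathcal L\setminus\mathbf K^\mu$ and add an unused action to its signature. By Theorem 3.12, the property or its negation violates (Fin) or (Cmp). So the constructions above are available.

Consider two-counter machines started with both counters zero. Those that halt in a state $\mathit{yes}$ are recursively inseparable from those that halt in a state $\mathit{no}$. This follows from Minsky's simulation of Turing machines [15].

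Given a machine, take binary relation symbols $Z$, $S$ and $Q_q$, one for each state $q$. Let $\theta$ be the conjunction of $\exists x\,Z(x,x)$, of $\forall x\exists x'\,S(x,x')$, and of the universal closures of
$$Z(x,x)\to Q_{\mathit{start}}(x,x),\qquad Q_{\mathit{no}}(x_1,x_2)\to\bot,$$
and of the following implications. If $q$ increments the first counter and goes to $q'$, include
$$Q_q(x_1,x_2)\wedge S(x_1,x')\to Q_{q'}(x',x_2).$$
If $q$ goes to $q'$ when the first counter is zero, and otherwise decrements it and goes to $q''$, include
$$Q_q(x_1,x_2)\wedge Z(x_1,x_1)\to Q_{q'}(x_1,x_2),\qquad Q_q(x_1,x_2)\wedge S(x',x_1)\to Q_{q''}(x',x_2).$$
Treat the second counter symmetrically.

Obtain $\theta^*\in\mathcal L$ by replacing each relation $R$ by $R^*$, and each quantifier by a bisimulation quantifier relativized to $\mathsf{Dom}$. This formula is computable from the machine.

Suppose that the machine halts in $\mathit{yes}$. Let $N\geq1$ exceed all counter values of the run. Interpret $Z$ by $\{(0,0)\}$, $S$ by the successor relation with a loop at $N$, and $Q_q$ by the counter values with which $q$ is visited. This gives a finite structure $\mathfrak A\models\theta$. We check that every scene for $\mathfrak A$ satisfies $\theta^*$.

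The existential quantifiers are witnessed by marking, at each hub, the name $0$ or an $S$-successor of a marked name. For an implication, consider markers in any cover that satisfy $\mathsf{Dom}$ and the premises. By Lemma 3.16, at almost all hubs they are singletons that satisfy the premises in $\mathfrak A$. So the conclusion holds at almost all hubs. The conclusion cannot be $\bot$, since the set of all hubs is not small. Otherwise Lemma 3.16 gives its translation.

Suppose that the machine halts in $\mathit{no}$, with counters at most $m$, and that some tree model satisfies $\theta^*$. Use the two existential conjuncts, passing to a cover at each step and pulling back the sets already found. We obtain one tree with sets $X_0,\dots,X_m$, all satisfying $\mathsf{Dom}$, such that $Z^*(X_0,X_0)$ and $S^*(X_i,X_{i+1})$ hold. This step uses only bisimulation invariance. The universal conjuncts now give $Q_q^*(X_i,X_j)$ for each successive configuration $(q,i,j)$ of the run. At the last configuration this is a contradiction.

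A decision procedure for satisfiability would therefore separate the two sets of machines. ∎

### 3.4 Minimality and the main theorem

D'Agostino and Hollenberg [9] showed that PDL with bisimulation quantifiers has the power of $\mathbf K^\mu$. With covariant quantifiers, an arbitrary non-modal property can take the place of iteration.

**Theorem 3.18 (Minimality).** *Let $\mathcal L\neq\mathbf K$ be a logic closed under CC-refinement quantifiers. Then $\mathbf K^\mu\subseteq\mathcal L$.*

*Proof.* By Lemma 2.4, bisimulation quantifiers are available. Take $\varphi\in\mathcal L\setminus\mathbf K$ over $(P,B)$. For every $n$ there is a tree $T_n$ that disagrees on $\varphi$ with its truncation at depth $n$. Otherwise $\varphi$ would be invariant under $n$-bisimilarity for some $n$, and hence modal.

Fix a finite nonempty set $A$ of actions and let $\alpha$ be their union. In this proof, $\Diamond$, $\Box$, $\mathsf{AG}$ and reachability refer to $\alpha$. With fresh letters $r$ and $e_b$ $(b\in B)$, put
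$$\boxtimes r=\tilde\forall P\,\tilde\forall\bar e\,\Big(\varphi[\alpha;e_b?/b]_{b\in B}\leftrightarrow\varphi[\alpha;(e_b\wedge r)?/b]_{b\in B}\Big).$$

**Claim.** At any state $s_0$ satisfying $\mathsf{AG}\Diamond\top$, the properties $\boxtimes r$ and $\Box\mathsf{AG}\,r$ agree.

If $\Box\mathsf{AG}\,r$ holds, both substitutions generate the same model from $s_0$, in every cover. Otherwise there is an infinite path $s_0s_1\cdots$ with $r$ true at $s_1,\dots,s_n$ and false at $s_{n+1}$, for some $n\ge0$. Make every $e_b$ false in the given model, and add a copy of $T_n$, treating its nodes of depth $k$ as duplicates of $s_k$. Such a node has

- the outgoing edges of $s_k$, and edges to its children labelled by the action of the step from $s_k$ to $s_{k+1}$;
- the letters of $s_k$ outside $P\cup\bar e$;
- its own letters from $P$, and the letter $e_b$ iff it is a $b$-child in $T_n$.

The new root is bisimilar to $s_0$ apart from $P$ and $\bar e$. At this root the first substitution evaluates $\varphi$ on $T_n$, and the second on its truncation. So $\boxtimes r$ fails, and the claim follows.

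We know little about $\boxtimes$ on other models, so we assert the property of it that we need. Put
$$\mathsf{Fix}=\tilde\forall r\,\big(\boxtimes r\to\Box(r\wedge\boxtimes r)\big),\qquad\chi=p\wedge\Diamond\top\wedge\mathsf{Fix},\qquad H=\chi\wedge\boxtimes\chi.$$
Instantiating $r$ by the truth set of $\chi$ shows that $H$ implies $\Box H$. So $H$ implies $\mathsf{AG}(p\wedge\Diamond\top)$. Conversely, suppose that $\mathsf{AG}(p\wedge\Diamond\top)$ holds. By the claim, $\mathsf{Fix}$ holds at all reachable states, and then $H$ holds. Thus $\mathsf{AG}(p\wedge\Diamond\top)\in\mathcal L$.

For an action $c\notin A$ we have
$$\mathsf{AG}\,p\;\equiv\;\exists_{(A,\{c\})}\,\mathsf{AG}(p\wedge\Diamond\top).$$
From left to right, add loops. From right to left, use (forth) and (atoms). Finally, if $A$ contains the actions of $\psi$ and $q$ is positive in $\psi$, then $\nu q.\psi\equiv\tilde\exists q\,(q\wedge\mathsf{AG}(q\to\psi))$. Induction on formulas gives $\mathbf K^\mu\subseteq\mathcal L$. ∎

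**Theorem 3.19 (Characterization).** *Let $\mathcal L$ be an effective logic closed under CC-refinement quantifiers. If the valid formulas of $\mathcal L$ are recursively enumerable, then $\mathcal L=\mathbf K$ or $\mathcal L=\mathbf K^\mu$. Both of these logics, with their usual syntax, satisfy the hypotheses.*

*Proof.* The last sentence follows from Proposition 2.3. Suppose that $\mathcal L$ is neither of the two. By Theorem 3.18 and Lemma 2.4, Theorem 3.17 applies. Its proof shows that satisfiability of the formulas $\theta^*$ is undecidable.

Let $(P,B)$ be the signature of $\theta^*$, and let $c\notin B$. Then $\theta^*$ is satisfiable iff
$$\big(\tilde\exists P\ \exists_{(B,\{c\})}\,\theta^*\big)[\emptyset/b]_{b\in B}$$
is valid. Indeed, starting from a state without $B$-edges, the first quantifier can choose its letters, and the second can attach arbitrary $B$-successors. Also, $\theta^*$ is unsatisfiable iff $\neg\theta^*$ is valid. An enumeration of the validities would therefore decide the satisfiability of $\theta^*$. ∎

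### 3.5 The binary tree

Let $L$ be a set of trees $\{0,1\}^*\to\Sigma$, with $\Sigma$ finite. An *embedding* is a map $e:\{0,1\}^*\to\{0,1\}^*$ such that $e(v)i$ is a prefix of $e(vi)$ for $i\in\{0,1\}$. An embedding is determined by its image. Let $L^*((X_a)_{a\in\Sigma})$ say that the sets $X_a$ partition the image of an embedding, and that the tree so labelled belongs to $L$.

Letters $\ell_0,\ell_1\in\Sigma$ are *neutral* for $L$ if membership is unchanged when any number of nodes labelled $\ell_i$ are bypassed in favour of their $i$-th subtrees, provided that an infinite binary tree results. In that case $L^*$ is MSO-definable from the plain membership predicate of $L$: label the connecting paths of the embedding by neutral letters.

**Theorem 3.20.** *If $L$ is not regular, then the theory of the binary tree in MSO extended by $L^*$ is undecidable. In particular, if $L$ is not regular and has neutral letters, then MSO extended by the membership predicate of $L$ is undecidable.*

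*Proof.* Code the letters of $\Sigma$ by distinct subsets of a set $P$, and let $B=\{0,1\}$. Let $\varphi_L$ say that every $\Sigma$-tree that maps homomorphically into the model, preserving the root, labels and directions, belongs to $L$. This property is bisimulation-invariant, and on $\Sigma$-trees it defines $L$.

Repeat Sections 3.1 and 3.2 with countable systems and countable sums only. For a countable $T$, no other systems occur in those proofs. Moreover, a $\Sigma$-tree satisfying $\varphi^\circ$ is bisimilar to a countable tree with a run.

Suppose that the countable versions of (Fin) and (Cmp) hold for both $L$ and its complement. By Theorem 3.12(1), each of the two languages has a regular subset that contains all its regular trees. These two subsets cover all trees, since every nonempty regular language contains a regular tree [17]. So $L$ is regular, contrary to assumption. Replacing $L$ by its complement if necessary, we may assume that $\varphi_L$ violates one of the countable conditions.

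Now repeat Section 3.3. The models $\mathfrak M(\mathfrak A)$ are countable. Use only their unravellings as scenes, read $\tilde\exists$ as the ordinary set quantifier, and allow only the identity cover. Then "small" means "thin". Lemmas 3.14–3.16 and the argument for Theorem 3.17 remain valid, because every witness they construct is then a marking of the given tree. It remains to code scenes and to replace Lemma 3.13.

Code a countable labelled tree in the binary tree by set parameters. If a node sits at position $v$, place its children at distinct positions $vi1^k0$, where $i=1$ for the action $1$ and $i=0$ for all other actions. All programs are then MSO-definable.

Call a proper node of a system *live* if the system rooted there has an instance. The live nodes form the largest set $Y$ of proper nodes such that $n{\downarrow}$ meets $Y$ for every successor $n$ of a member of $Y$. So liveness is MSO-definable.

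A *trace* is a map $e$ from $\{0,1\}^*$ to live nodes whose labels code letters of $\Sigma$, satisfying two conditions. The root is mapped into $r{\downarrow}$, where $r$ is the root of the system. Each $e(vi)$ lies in $n{\downarrow}$ for some $i$-successor $n$ of $e(v)$.

A system is good for $\varphi_L$ iff the labelled tree of every trace belongs to $L$. Indeed, a homomorphism into an instance yields a trace by following the simulation. Conversely, the live nodes, with a $b$-edge from $m$ to each live member of $n{\downarrow}$ for each $b$-successor $n$ of $m$, form an instance when rooted at the start of a trace. The trace is a homomorphism into this instance.

In the systems $S_v$, every $\mathsf{step}$-edge leads downwards in the scene. So their traces are embeddings in the binary tree, and goodness of $S_v$ is expressible with $L^*$.

Finally, quantify existentially over the parameters in $\theta^*$. The resulting sentence is true if the machine halts in $\mathit{yes}$, and false if it halts in $\mathit{no}$. ∎

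## 4 Discussion

Within the framework of Definition 2.2, the two base logics of [18, 19] are the only ones that yield an axiomatizable logic closed under CC-refinement quantifiers. Closing a non-modal fragment of $\mathbf K^\mu$ under these quantifiers and the operations of a logic gives all of $\mathbf K^\mu$. Effectively closing any logic that contains a property outside $\mathbf K^\mu$ rules out a recursive, sound and complete proof system.

Covariant actions are essential for Theorem 3.18. Consider the properties in $\mathbf K^\mu$ that agree with some modal formula on all well-founded models. Progressive substitutions, bisimulations and the purely contravariant refinements of [7] all preserve well-foundedness. So these properties form a logic that is closed under the corresponding quantifiers. This logic contains $\nu q.\Diamond_aq$ but not $\langle a^*\rangle p$, and so it lies strictly between $\mathbf K$ and $\mathbf K^\mu$.

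Our proofs use fresh actions, and they do not classify logics over one fixed finite set of actions. They also use the ability to skip parts of a model, which is provided by program substitution or by neutral letters. Some assumption of this kind is already needed on words [3, Example 1.1]. We do not know whether closure under bisimulation quantifiers can be weakened to ordinary uniform interpolation in Theorem 3.17.
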